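# Rate-optimal inference for every design in single-index models with a smooth increasing link, with extensions to general links and count covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference on the index of a single-index model is usually justified by a continuous covariate and by regularity conditions on the design. We remove all conditions on the design when the link has a slope bounded below and lies in a known Sobolev ball of integer order $s\ge2$, the errors are sub-Gaussian and the parameter set is compact. For every sample size, dimension and design, a minimum contrast estimator lies, with prescribed probability, in an ellipsoid given by an explicit penalized information matrix. With Gaussian errors, and away from the boundary of the model, this ellipsoid is locally minimax up to a dilation factor that depends on the class of links only. For smooth non-monotone links and for conditional law models, we build confidence regions that are valid in finite samples for every law of the covariates. We apply them to unbounded integer-valued covariates, for which the classical efficient information is typically zero. Under conditions on the support, the tails and the link, almost every index is identified and is estimated at the rate $n^{-(qs+1)/(2qs+1+a)}$, up to logarithms, where $q+1$ is the number of covariates and $a>1$ is their tail index. This exponent is optimal when the true link levels off, as the logit and probit links do.

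*Keywords:* Conditional law, Confidence ellipsoid, Diophantine approximation, Discrete covariates, Single-index assumption

*2020 MSC:* 62G15, 62G08, 62C20, 62J02

## 1. Introduction

A single-index model lets a response depend on a covariate vector $X$ only through one linear combination $X^\top\beta_0$, by way of an unknown link function. The coefficients are read much as in linear regression, while the link protects against misspecification. In one respect the analogy is incomplete. In linear regression, the Gram matrix of the design tells how accurately the coefficients can be known, whatever the covariates look like. To our knowledge, single-index models have no such result.

The root-$n$ theory relies on a continuous covariate; see, e.g., [2, 11, 13, 18]. The fixed-design results of [6, 12] require regularly spread design points. Li and Patilea [21] treated conditional means and conditional laws together and dispensed with bounded covariates, trimming and homoscedasticity, but they kept the assumption that the index has a density.

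Much less is known without that assumption. With finitely many covariate values, the index is in general only partially identified [3, 11]; see [16, 17] for binary response models. Distribution-free bounds are available for prediction [15], but they do not give the accuracy of the index. The classical information bound is no guide either. It is a weighted mean of $\mathrm{var}(X\mid X^\top\beta_0)$, and it vanishes when distinct covariate values have distinct indices, which is the typical situation for discrete covariates.

This paper has three results.

1. **Every design.** Suppose that the link belongs to a known Sobolev class of functions with slope bounded below, that the errors are sub-Gaussian and that the parameter set is compact. We give an explicit matrix that plays the role of the Gram matrix. It bounds the error of a minimum contrast estimator (Theorem 2). With Gaussian errors, and away from the boundary of the model, it also bounds from below the error of every procedure (Theorem 3). The constants do not depend on the sample size, the dimension, the design, the noise level or the confidence level.

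2. **General smooth links, in mean and in law.** Given bounds on the smoothness and on the conditional variance, we build a confidence region that is valid in finite samples for every law of $X$. When the index is identified, we bound the size of this region asymptotically, in fixed dimension. The bound is optimal for regular families of conditional laws if $X$ is bounded and the support of the index contains no isolated point and no stationary point of the link (Theorem 4).

3. **Count covariates.** Suppose that the covariates are integer-valued, that their support fills a suitable cone, and that the link is non-constant with limits at infinity. Then almost every index is identified although no covariate is continuous. For polynomial, geometric and Poisson tails we find the rate of estimation, and we show that it is optimal, up to logarithms of the rate, for links that level off (Theorem 5).

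Several ingredients are borrowed. In a partially linear model, where the argument of the unknown function is observed, our matrix is the familiar one of ridge regression. That model is convex, and its finite-sample theory is developed in [1, 7, 9]. The single-index model is not convex, because the argument of the link moves with the parameter. We use the method of tests and nets of Le Cam [20] and Birgé [4], at several scales as in [23], with linear tests between convex sets [8]. The new observation is that smooth increasing links form a group under composition. This makes the matrix stable over its own ellipsoids, and it reduces the local complexity of the model to that of $\mathbb R^{p-1}$ for any design. For general links, a first stage uses the type of quadratic contrast found in [19, 21].

Our results concern attainable accuracy. The constants are large, and we provide neither a fast algorithm nor a limit distribution.

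Section 2 introduces the matrix, and Section 3 the estimator. Confidence regions and lower bounds are studied in Section 4, and count covariates in Section 5. The assumptions for random designs and all the proofs are collected in the Appendix.

## 2. The framework

The covariates take values in $\mathbb R^p$, with $p=q+1\ge2$. We write $\widetilde x$ for the last $q$ components of $x\in\mathbb R^p$. The index vector is $\beta=(1,\theta^\top)^\top$, where $\theta$ belongs to a compact set $\Theta\subset\mathbb R^q$, and $\beta_0$ corresponds to $\theta_0$. The Euclidean norm is $\|\cdot\|$.

Fix an integer $s\ge2$, and let $H^s$ be the Sobolev space on $\mathbb R$ with norm

$$\|f\|_s^2=\sum_{j=0}^s\binom sj\int (f^{(j)})^2 .$$

One has $\|f^{(j)}\|_\infty\le\|f\|_s$ for $j<s$. The reproducing kernel of $H^s$ is $K(z-z')$, where $K(z)=(2\pi)^{-1}\int \exp(iz\xi)(1+\xi^2)^{-s}d\xi$. For $A\ge2$, let

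$$\mathcal G(A)=\{g:\ \|g-\mathrm{id}\|_s\le A,\ \ g'\ge1/A\}.$$

Any link with $s$ square integrable derivatives and a positive slope on a compact interval coincides there with a member of some $\mathcal G(A)$.

Until Section 4.2, the points $X_1,\dots,X_n$ are deterministic and arbitrary, $L\ge4$ is known, and

$$Y_i=g_0(X_i^\top\beta_0)+\varepsilon_i,\qquad (\theta_0,g_0)\in\Theta\times\mathcal G(L). \tag{1}$$

The error vector is sub-Gaussian, in the sense that

$$\Pr(w^\top\varepsilon>t)\le\exp\{-t^2/(2\sigma^2)\}\quad\text{for all } t>0,\ \|w\|=1. \tag{2}$$

This allows heteroscedastic errors and binary responses. Random designs are covered by conditioning.

Let $\mathbf X$ be the $n\times q$ matrix with rows $\widetilde X_i^\top$, and let $Z_\theta=(X_i^\top\beta)_{i\le n}$, so that $Z_{\theta'}-Z_\theta=\mathbf X(\theta'-\theta)$. Functions act on vectors componentwise. Let $\mathbf K_\theta$ be the matrix with entries $K\{(X_i-X_k)^\top\beta\}$. For $t>0$, the *penalized information matrix* is

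$$\mathcal I_t(\theta)=\mathbf X^\top(t^2I_n+\mathbf K_\theta)^{-1}\mathbf X .$$

By the usual formula of kernel ridge regression, the associated seminorm satisfies

$$\|v\|_{\theta,t}^2:=v^\top\mathcal I_t(\theta)v=\min_{f\in H^s}\left\{t^{-2}\|\mathbf Xv-f(Z_\theta)\|^2+\|f\|_s^2\right\}. \tag{3}$$

Thus a change $v$ of the parameter is small when a mild deformation of the index reproduces it up to an error of order $t$. From (3),

$$\|v\|_{\theta,t'}\le\|v\|_{\theta,t}\le(t'/t)\|v\|_{\theta,t'},\qquad t\le t'. \tag{4}$$

We say that $\theta$ and $\theta'$ are *$(t,A)$-close* if, for some $\phi,\psi\in\mathcal G(A)$,

$$\|Z_{\theta'}-\phi(Z_\theta)\|\le At\qquad\text{and}\qquad\|Z_\theta-\psi(Z_{\theta'})\|\le At .$$

They are then $(t',A')$-close whenever $A'\ge A$ and $A't'\ge At$. The next lemma says that, up to constants, closeness is an equivalence relation whose classes are ellipsoids.

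**Lemma 1.** *For every $A\ge2$ there is $A^*\ge A$, depending only on $A$ and $s$, such that the following hold for every design and every $t>0$.*

*(a) If $\|g(Z_\theta)-g_1(Z_{\theta'})\|\le At$ for some $g,g_1\in\mathcal G(A)$, then $\theta$ and $\theta'$ are $(t,A^*)$-close. If $\|\theta'-\theta\|_{\theta,t}\le1/2$, they are $(t,2^*)$-close.*

*(b) Two points that are $(t,A)$-close to a third one are $(t,A^*)$-close.*

*(c) Let $\theta$ and $\theta'$ be $(t,A)$-close. Then $\|\theta'-\theta\|_{\theta,t}\le2A$, and $\|v\|_{\theta,t}\le A^*\|v\|_{\theta',t}$ for all $v$. Moreover, for each $g\in\mathcal G(A)$ there is $g_1\in\mathcal G(A^*)$ with $\|g(Z_{\theta'})-g_1(Z_\theta)\|\le A^*t$.*

## 3. The estimation method

Iterating the map $A\mapsto A^*$, define

$$A_0=2^*,\quad A_1=\max(A_0^*,L),\quad A_2=A_1^*,\quad A_3=(3A_2)^{***},\quad A_4=(2A_3)^{**},\quad N=1+8A_4A_4^* .$$

These constants depend only on $s$ and $L$. Take any $t_0\in(0,\sigma]$, however small, and let $t_j=2^jt_0$. At each level $j\ge0$, proceed as follows.

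1. Run through a fixed dense sequence in $\Theta$, and keep each point that is not $(t_j,A_0)$-close to a point already kept. Call the resulting set $\Theta_j$. Points with $\|\mathbf X(\theta-\theta')\|\le t_j$ are $(t_j,A_0)$-close. Hence $\Theta_j$ is finite, and it is a singleton for large $j$. By Lemma 1(b), every $\theta\in\Theta$ is $(t_j,A_1)$-close to a point of $\Theta_j$. Let $\tau_j(\theta)$ be the first such point.

2. Attach to each $\tau\in\Theta_j$ the set
$$\mathcal C_j(\tau)=\{g(Z_\tau)+r:\ g\in\mathcal G(A_2),\ \|r\|\le A_2t_j\}\subset\mathbb R^n .$$
It is convex, and it is compact because balls of $H^s$ are weakly compact.

3. Call $\tau,\tau'\in\Theta_j$ *neighbors* if they are $(t_j,A_4)$-close. For two neighbors, let $(c,c')$ be a closest pair in $\mathcal C_j(\tau)\times\mathcal C_j(\tau')$. With $\mathbf Y=(Y_i)_{i\le n}$, say that $\tau'$ *beats* $\tau$ if
$$\|c'-c\|>2t_j\qquad\text{and}\qquad\|\mathbf Y-c'\|\le\|\mathbf Y-c\|.$$
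All closest pairs have the same bisecting hyperplane, so the choice of the pair is immaterial.

The contrast is the finest scale down to which $\theta$ survives these comparisons:

$$\widehat Q(\theta)=\min\{t_j:\ \tau_k(\theta)\text{ is unbeaten at level }k\text{ for every }k\ge j\}.$$

It takes finitely many values. Our estimator is any $\widehat\theta\in\arg\min_{\theta\in\Theta}\widehat Q(\theta)$. It involves no bandwidth, and it uses $\sigma$ only through the condition $t_0\le\sigma$.

For $\alpha\in(0,1/4]$, put

$$\sigma_\alpha=\sigma\{q+\ln(1/\alpha)\}^{1/2}.$$

**Theorem 2.** *There is a constant $C$, depending only on $s$ and $L$, with the following property. In Model (1)–(2), for every $n$, $p$, design and $\alpha\in(0,1/4]$, with probability at least $1-\alpha$,*

$$\|\widehat\theta-\theta_0\|_{\theta_0,\sigma_\alpha}\le C\qquad\text{and}\qquad C^{-1}\|\cdot\|_{\theta_0,\sigma_\alpha}\le\|\cdot\|_{\widehat\theta,\sigma_\alpha}\le C\|\cdot\|_{\theta_0,\sigma_\alpha}.$$

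If $\mathbf K_{\theta_0}$ were replaced by zero, the first bound would read $\|\mathbf X(\widehat\theta-\theta_0)\|^2\le C^2\sigma^2\{q+\ln(1/\alpha)\}$. This is the guarantee of least squares in linear regression. No identification condition is imposed in Theorem 2. Directions that the design does not identify appear as long axes of the ellipsoid.

## 4. Confidence regions

### 4.1. Increasing links

By Theorem 2, the observable ellipsoid

$$\{\theta:\ (\theta-\widehat\theta)^\top\mathcal I_{\sigma_\alpha}(\widehat\theta)(\theta-\widehat\theta)\le C^4\} \tag{5}$$

contains $\theta_0$, and is contained in $\{\theta:\|\theta-\theta_0\|_{\theta_0,\sigma_\alpha}\le C+C^3\}$, with probability at least $1-\alpha$. The next result shows that only the constant could be improved.

**Theorem 3.** *There is $c\in(0,1/2]$, depending only on $s$ and $L$, with the following property. Consider Model (1) with any design and independent $\mathcal N(0,\sigma^2)$ errors. Let $\theta_0\in\Theta$, $g_0\in\mathcal G(L/2)$ and $\alpha\in(0,1/4]$.*

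*(a) Let $\theta\in\Theta$ satisfy $\|\theta-\theta_0\|_{\theta_0,t}\le c$, where $t=\sigma\{\ln(1/\alpha)\}^{1/2}$. Any region with coverage at least $1-\alpha$ over $\Theta\times\mathcal G(L)$ contains $\theta$ with probability at least $1/2$ under $(\theta_0,g_0)$.*

*(b) Suppose that $U=\{\theta:\|\theta-\theta_0\|_{\theta_0,\sigma_\alpha}\le c\}$ is contained in $\Theta$. For any random region $\mathcal R$, there is $(\theta,g)\in U\times\mathcal G(L)$ under which*

$$\Pr\{\theta\in\mathcal R\ \text{ and }\ \mathrm{vol}(\mathcal R)\le10^{-q}\,\mathrm{vol}(U)\}<1-\alpha .$$

*In particular, any estimator $\check\theta$ satisfies $\|\check\theta-\theta\|_{\theta_0,\sigma_\alpha}>c/10$ with probability greater than $\alpha$ under some such $(\theta,g)$.*

By Lemma 1, the seminorms attached to the points of $U$ are equivalent. Theorems 2 and 3(b) therefore match, up to a constant that is free of the dimension. For fixed $q$, part (a) and (4) show in addition that (5) has the right width in each direction.

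### 4.2. General links, in mean and in law

From now on $p$ and $\alpha$ are fixed, and we observe $2n$ independent copies of $(Y,X)$, with $n\ge3$. Following [21], we treat means and laws together through a transformation $T(Y)$ of the response. It takes values in a separable Hilbert space $\mathbb H$, and

$$\mathrm E\{T(Y)\mid X\}=m_0(Z),\qquad Z=X^\top\beta_0. \tag{6}$$

Mean regression corresponds to $T(Y)=Y$. The model $Y\perp X\mid Z$ corresponds to $T(Y)=\mathbf 1(Y\le\cdot)\in L^2(\mu)$, for a fixed probability measure $\mu$ with full support.

Write

$$[g]^2=\sup_{z\in\mathbb R}\sum_{j=1}^s\int_z^{z+1}(g^{(j)})^2 .$$

Let $\mathcal M(L)$ be the set of maps $m:\mathbb R\to\mathbb H$ such that, for every unit vector $e$, the function $g=\langle m,e\rangle$ satisfies $|g(0)|\le L$ and $[g]\le L$. We assume that $m_0\in\mathcal M(L)$ and that the conditional variance of $T(Y)$ is at most $\sigma^2$. Monotonicity and sub-Gaussian tails are no longer required.

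The procedure first finds intervals on which a coordinate of the link is certainly increasing, and then applies Section 3 there.

1. On the first $n$ observations, let $U_i=\{T(Y_i)-m(X_i^\top\beta)\}/(1+\|X_i\|)$ and
$$\widehat D(\theta,m)=\frac1{n^2}\sum_{i,k=1}^n\langle U_i,U_k\rangle\,\omega(X_i-X_k),\qquad\omega(x)=\exp(-\|x\|^2/2).$$
Let $\mathcal S_n$ be the set of $(\theta,m)\in\Theta\times\mathcal M(L)$ with $\widehat D(\theta,m)\le\delta_n:=2\sigma^2\ln n/(\alpha n)$.

2. A *window* is a triple made of a compact interval with rational endpoints, a vector from a fixed countable dense subset of the unit sphere of $\mathbb H$, and a positive rational number. Enumerate the windows as $(J_k,e_k,\kappa_k)$, $k\ge1$. Window $k$ is *certified* if $\langle m,e_k\rangle'\ge\kappa_k$ on $J_k$ for all $(\theta,m)\in\mathcal S_n$. Each such function coincides on $J_k$ with a member of $\mathcal G(L_k)$, for a constant $L_k$ given by Lemma 6(c). Among the last $n$ observations, window $k$ *retains* those for which $X_i^\top\beta\in J_k$ for all $(\theta,m)\in\mathcal S_n$.

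3. For each certified window $k\le n$ that retains some observation, apply Section 3 to the retained observations, with responses $\langle T(Y_i),e_k\rangle$, constant $L_k$ and $t_0=\sigma$. Let $\widehat Q_k$ and $N_k$ be the resulting contrast and constant $N$. With $\max\emptyset=0$, set
$$\widehat Q^\circ(\theta)=\max_k\ \widehat Q_k(\theta)/\lambda_k,\qquad\lambda_k=\sigma(2^{k+3}N_k^q)^{1/2}.$$

Let $\widehat\theta^\circ$ minimize $\widehat Q^\circ$, and define

$$\widehat{\mathcal R}=\{\widehat\theta^\circ\}\cup\{\theta\in\Theta:\ \widehat Q^\circ(\theta)\le(2/\alpha)^{1/2}\}.$$

Three definitions are needed to state the result.

- The parameter $\theta_0$ is *identified* if no $(\theta,m)\in\Theta\times\mathcal M(L)$ with $\theta\ne\theta_0$ satisfies $m(X^\top\beta)=m_0(Z)$ almost surely.
- A point $z$ is *regular* if it is a non-isolated point of the support of $Z$ and $\langle m_0,e\rangle'(z)\ne0$ for some $e$.
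- A value $\theta$ is *$\eta$-indistinguishable* from $\theta_0$ if it is the parameter of a distribution satisfying Assumption 1 under which the law of the sample is within $\eta$ of the true one in total variation.

Every region with coverage $1-\alpha$ over the model contains an $\eta$-indistinguishable value with probability at least $1-\alpha-\eta$. Moreover, no estimator has an error smaller than $\|\theta-\theta_0\|/2$ with probability above $(1+\eta)/2$ under both distributions.

For a compact set $F\subset\mathbb R^p$, the population version of (3) is the matrix defined by

$$v^\top\overline{\mathcal I}{}_n^Fv=\min_{f\in H^s}\left(\frac n{\sigma^2}\mathrm E\left[\{\widetilde X^\top v-f(Z)\}^2\,\mathbf 1(X\in F)\right]+\|f\|_s^2\right). \tag{7}$$

**Theorem 4.** *Suppose that Assumption 1 holds: the link is in $\mathcal M(L)$ and the conditional variance is at most $\sigma^2$.*

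*(a) For every law of $X$ and every $n\ge3$, $\Pr(\theta_0\in\widehat{\mathcal R})\ge1-\alpha$.*

*(b) Suppose that $\theta_0$ is identified. Let $F$ be a compact set such that $x^\top\beta_0$ is regular for all $x\in F$. Then*

$$\sup_{\theta\in\widehat{\mathcal R}}(\theta-\theta_0)^\top\overline{\mathcal I}{}_n^F(\theta-\theta_0)=O_{\mathbb P}(1).$$

*(c) Suppose that Assumption 2 holds (a link in $\mathcal M(L/2)$ and conditional laws that are Lipschitz in Hellinger distance), and that $\Pr(X\in F)=1$ for a compact set $F$. For every $\eta>0$ there is $c>0$ such that, for all $n$, every $\theta\in\Theta$ with $(\theta-\theta_0)^\top\overline{\mathcal I}{}_n^F(\theta-\theta_0)\le c^2$ is $\eta$-indistinguishable from $\theta_0$.*

Suppose that $F$ carries the law of $X$. Since $H^s$ is dense in the $L^2$ space of the law of $Z$, the matrix $\overline{\mathcal I}{}_n^F/n$ decreases to $\sigma^{-2}\mathrm E\{\mathrm{var}(\widetilde X\mid Z)\}$. When this limit is nonsingular, the bound in (b) is the root-$n$ rate, obtained without any density. When it is singular, $\overline{\mathcal I}{}_n^F$ may still diverge, at a slower rate. The next section gives an example.

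## 5. Illustration: count covariates

Let $X$ take values in $\mathbb Z^p$. For almost every $\theta_0$, the map $x\mapsto x^\top\beta_0$ is one-to-one on $\mathbb Z^p$. Then $\mathrm{var}(X\mid Z)=0$, and without smoothness of the link, (6) would not restrict the distribution of the data. The index values are dense, however, so distant covariate values can have almost equal indices. These near ties carry the information. Their precision is governed by the condition

$$\mathrm{dist}(k^\top\theta_0,\mathbb Z)\ge\gamma\,\|k\|^{-q}\{\ln(2+\|k\|)\}^{-b},\qquad k\in\mathbb Z^q\setminus\{0\}, \tag{8}$$

where $\gamma>0$ and $b\ge0$. By the Borel–Cantelli lemma, for any $b>1$, almost every $\theta_0$ satisfies (8) for some $\gamma$. The case $b=0$ defines the badly approximable vectors, such as $\theta_0=-\sqrt2$ when $q=1$; see [5].

Assumption 3 requires the support of $X$ to contain the integer points of an open cone that meets each hyperplane $\{x:x^\top\beta=0\}$, $\theta\in\Theta$. This always holds when the support is $\mathbb Z^p$. When the support is $\mathbb N^p$, it holds if every $\theta\in\Theta$ has a negative component. The assumption also places the joint probabilities in one of three regimes, each with its own radius $R_n$ and rate $r_n=R_n^{-(qs+1)}$.

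| Tails | $R_n$ | $r_n$ |
|---|---|---|
| Polynomial, of order $\lVert x\rVert^{-p-a}$, $a>1$ | $n^{1/(2qs+1+a)}$ | $n^{-(qs+1)/(2qs+1+a)}$ |
| Geometric | $\ln n$ | $(\ln n)^{-(qs+1)}$ |
| Poisson | $\ln n/\ln\ln n$ | $(\ln n/\ln\ln n)^{-(qs+1)}$ |

For the lower bound, let $P_z$ be the law of $Y$ given $Z=z$, and let $d_H$ be the Hellinger distance. We say that the model *levels off* if, for some constant $C$,

$$\sum_{j\in\mathbb Z}d_H^2(P_{z+j},P_{z'+j})\le C(z-z')^2\quad\text{for all }z,z'. \tag{9}$$

This holds when the Fisher information of $P_z$ decays exponentially in $|z|$, as it does for the logit and probit links.

**Theorem 5.** *Suppose that (8) and Assumptions 1 and 3 hold: the link is smooth, non-constant and has limits at infinity, and the covariates satisfy the support and tail conditions above. Put $\ell_n=(\ln R_n)^b$.*

*(a) The parameter $\theta_0$ is identified, and*

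$$\sup_{\theta\in\widehat{\mathcal R}}\|\theta-\theta_0\|=O_{\mathbb P}(\ell_n^{\,spq}\,r_n).$$

*(b) Suppose also that Assumption 2 and (9) hold. For every $\eta>0$ there is $c>0$ such that, for large $n$, every $\theta\in\Theta$ with $\|\theta-\theta_0\|\le c\,\ell_n^{-s}r_n$ is $\eta$-indistinguishable from $\theta_0$.*

Let $\theta_0$ be interior to $\Theta$, and let the conditions of (b) hold. The optimal rate is then exactly $r_n$ if $\theta_0$ is badly approximable, and it is $r_n$ up to a power of $\ln R_n$ for almost every $\theta_0$. The procedure uses neither the tail regime nor the constants in (8).

With polynomial tails, the exponent increases to $1/2$ as $qs$ grows. Additional discrete covariates thus improve the rate, because they produce closer ties. The arithmetic condition cannot simply be dropped, as the remark after the proof shows.

## 6. Appendix

**Assumption 1.**

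1. The observations are $2n$ independent copies of $(Y,X)$.
2. Eq. (6) holds with $(\theta_0,m_0)\in\Theta\times\mathcal M(L)$.
3. $\mathrm E\{\|T(Y)-m_0(Z)\|^2\mid X\}\le\sigma^2$ almost surely.

The constants $s$, $L$ and $\sigma$ are known. In the conditional law model one can always take $\sigma=1/2$.

**Assumption 2.** Given $X$, the response has law $P_Z$, where the family $(P_z)_{z\in\mathbb R}$ satisfies the following conditions.

1. Under each $P_z$, $T(Y)$ has mean $m_0(z)$ and variance at most $\sigma^2$, and $m_0\in\mathcal M(L/2)$.
2. $d_H(P_z,P_{z'})\le C|z-z'|$ for some constant $C$.

**Assumption 3.**

1. $X\in\mathbb Z^p$ almost surely, and $\Gamma\subset\mathbb R^p$ is an open cone that contains a nonzero vector orthogonal to $\beta$ for each $\theta\in\Theta$.
2. The probabilities $\pi(x)=\Pr(X=x)$ satisfy, for some $c,C>0$, either
$$c(1+\|x\|)^{-p-a}\,\mathbf 1(x\in\Gamma)\le\pi(x)\le C(1+\|x\|)^{-p-a}$$
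with $a>1$ (polynomial tails), or
$$c\exp\{-C\Lambda(\|x\|)\}\,\mathbf 1(x\in\Gamma)\le\pi(x)\le C\exp\{-c\Lambda(\|x\|)\}$$
with $\Lambda(r)=r$ (geometric tails) or $\Lambda(r)=r\ln(1+r)$ (Poisson tails).
3. For some $e\in\mathbb H$, the function $\langle m_0,e\rangle$ is non-constant and has limits, finite or infinite, at $-\infty$ and $+\infty$.

Probability spaces are taken complete, so that the suprema below are measurable. The constants $c,C>0$ may change from line to line.

### 6.1. Proofs

The first auxiliary result is a quantitative form of the group property of Sobolev diffeomorphisms; see [14] for the general theory.

**Lemma 6.** *(a) For each $A\ge2$ there is $C_A$, depending only on $A$ and $s$, such that for all $u\in H^s$ and $\phi,\psi\in\mathcal G(A)$,*

$$\|u\circ\phi\|_s\le C_A\|u\|_s,\qquad\phi\circ\psi\in\mathcal G(C_A),\qquad\phi^{-1}\in\mathcal G(C_A).$$

*(b) There is $\epsilon_0>0$, depending only on $s$, with the following property. If $\|f\|_\infty+[f]\le2\epsilon_0$, then $\psi=(\mathrm{id}+f)^{-1}$ exists and is 2-Lipschitz, and $m\circ\psi\in\mathcal M(L)$ for all $m\in\mathcal M(L/2)$. If $\|f\|_s\le\epsilon_0$, then also $g\circ\psi\in\mathcal G(L)$ for all $g\in\mathcal G(L/2)$.*

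*(c) Suppose that $|g(0)|\le L$, $[g]\le L$, and $g'\ge\kappa>0$ on a compact interval $J$. Then $g$ coincides on $J$ with a member of $\mathcal G(L')$, where $L'\ge4$ depends only on $s,L,J,\kappa$.*

**Proof of Lemma 6.** (a) For $1\le j\le s$, the derivative $(u\circ\phi)^{(j)}$ is the sum of $(u^{(j)}\circ\phi)(\phi')^j$ and finitely many terms $(u^{(i)}\circ\phi)\prod\phi^{(r)}$ with $1\le i<j$. Each of the latter contains a derivative of $\phi$ of order at least two. The derivative $\phi^{(s)}$ occurs only in $(u'\circ\phi)\phi^{(s)}$, where $u'$ is bounded and $\phi^{(s)}\in L^2$. In all other terms the derivatives of $\phi$ are bounded, and a change of variables bounds $u^{(i)}\circ\phi$ in $L^2$. This proves the first claim. The second follows from $\phi\circ\psi-\mathrm{id}=(\phi-\mathrm{id})\circ\psi+(\psi-\mathrm{id})$.

For the third, $(\phi^{-1}-\mathrm{id})\circ\phi=\mathrm{id}-\phi$ and $(\phi^{-1})'\circ\phi-1=(1-\phi')/\phi'$. For $2\le j\le s$, $(\phi^{-1})^{(j)}\circ\phi$ is a polynomial in $1/\phi',\phi'',\dots,\phi^{(j)}$. Each monomial contains a derivative of order at least two, and at most one factor $\phi^{(s)}$. All these functions are therefore bounded in $L^2$. Finally, $(\phi^{-1})'\ge1/(1+A)$.

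(b) We have $\|f^{(j)}\|_\infty\le\sqrt2\,[f]$ for $1\le j<s$, and $\|f\|_\infty+[f]\le2\|f\|_s$. By the formulas for the inverse, $\psi-\mathrm{id}$ and its derivatives of order less than $s$ are uniformly $O(\epsilon_0)$, and $[\psi-\mathrm{id}]=O(\epsilon_0)$. In the second case, $\|\psi-\mathrm{id}\|_s=O(\epsilon_0)$ as well.

By the expansion in (a), $(u\circ\psi)^{(j)}-u^{(j)}\circ\psi$ has $L^2$ norm $O(\epsilon_0)[u]$ on each unit interval. In the second case, its $L^2$ norm on $\mathbb R$ is $O(\epsilon_0)\|u\|_s$. The image of a unit interval under $\psi$ is covered by two unit intervals. A change of variables thus gives, in the two cases respectively,

$$[u\circ\psi]\le\{\sqrt2+O(\epsilon_0)\}[u],\qquad\|u\circ\psi\|_s\le\{1+O(\epsilon_0)\}\|u\|_s .$$

Apply these bounds to $u=\langle m,e\rangle$ and to $u=g-\mathrm{id}$, and take $\epsilon_0$ small. The conditions on the value at zero and on the slope follow from $\psi(0)=O(\epsilon_0)$ and $\psi'\ge1/2$.

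(c) We have

$$|g'(z)-g'(z')|\le L|z-z'|^{1/2}\quad\text{when }|z-z'|\le1. \tag{10}$$

Hence $g'\ge\kappa/2$ on a bounded open interval $J'\supset J$ that depends only on $L,J,\kappa$. Take a smooth function $\chi$ with values in $[0,1]$, equal to one on $J$ and supported in $J'$. Let $g_1$ be the primitive of $\chi g'+1-\chi$ that agrees with $g$ on $J$. On each side of $J'$, the function $g_1-\mathrm{id}$ equals a bounded constant. It remains to taper these two constants smoothly to zero, with slope at most $1/2$ in absolute value. ∎

**Proof of Lemma 1.** Members of $\mathcal G(A)$ are $(1+A)$-Lipschitz, and their inverses are $A$-Lipschitz. We use Lemma 6(a) throughout.

(a) We have $\|Z_{\theta'}-g_1^{-1}\circ g(Z_\theta)\|\le A^2t$, and likewise with the roles exchanged. If $\|\theta'-\theta\|_{\theta,t}\le1/2$, let $f$ be the minimizer in (3). Then $g=\mathrm{id}+f\in\mathcal G(2)$ and $\|g(Z_\theta)-Z_{\theta'}\|\le t/2$, so the first claim applies with $g_1=\mathrm{id}$.

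(b) If $\|Z_{\theta'}-\phi_1(Z_\theta)\|\le At$ and $\|Z_{\theta''}-\phi_2(Z_{\theta'})\|\le At$, then $\|Z_{\theta''}-\phi_2\circ\phi_1(Z_\theta)\|\le(2+A)At$. The reverse direction is the same.

(c) Let $\|Z_{\theta'}-\phi(Z_\theta)\|\le At$. Taking $f=\phi-\mathrm{id}$ in (3) gives the first bound. For any $f\in H^s$,

$$\|f(Z_{\theta'})-f\circ\phi(Z_\theta)\|\le At\|f\|_s,\qquad\|f\circ\phi\|_s\le C_A\|f\|_s .$$

If $f$ is the minimizer in (3) at $\theta'$, using $f\circ\phi$ at $\theta$ gives the second bound. For the last claim, take $g_1=g\circ\phi$. ∎

**Proof of Theorem 2.** *Step 1: each $\tau\in\Theta_j$ has at most $N^q$ neighbors.* By Lemma 1(c), the neighbors lie within distance $2A_4$ of $\tau$ for $\|\cdot\|_{\tau,t_j}$. Two distinct neighbors $\tau'$ and $\tau''$ are not $(t_j,A_0)$-close. Lemma 1(a) and (c) then give

$$1/2<\|\tau''-\tau'\|_{\tau',t_j}\le A_4^*\|\tau''-\tau'\|_{\tau,t_j}.$$

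A volume comparison, in the quotient of $\mathbb R^q$ by the null space of the seminorm, bounds their number by $(1+8A_4A_4^*)^q$.

*Step 2: a deterministic property.* We claim that, whatever the responses,

$$\text{any }\theta,\theta'\in\Theta\text{ are }(t,A_3)\text{-close for }t=\max\{\widehat Q(\theta),\widehat Q(\theta')\}. \tag{11}$$

They are $(t_j,A_3)$-close for all large $j$, and we argue by downward induction. Suppose that they are $(t_{j+1},A_3)$-close and that $t_j\ge t$. They are then $(t_j,2A_3)$-close. By two applications of Lemma 1(b), the points $\tau=\tau_j(\theta)$ and $\tau'=\tau_j(\theta')$ are neighbors.

Neither of these two points beats the other, so $\mathcal C_j(\tau)$ and $\mathcal C_j(\tau')$ are at distance at most $2t_j$. Hence, for some $g,g_1\in\mathcal G(A_2)$,

$$\|g(Z_\tau)-g_1(Z_{\tau'})\|\le(2A_2+2)t_j\le3A_2t_j .$$

By Lemma 1(a), $\tau$ and $\tau'$ are $(t_j,(3A_2)^*)$-close. Two more applications of Lemma 1(b) show that $\theta$ and $\theta'$ are $(t_j,A_3)$-close. The constant has not grown from one level to the next, and (11) follows.

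*Step 3: the contrast at the true value.* By Lemma 1(c), the vector $g_0(Z_{\theta_0})$ belongs to $\mathcal C_j\{\tau_j(\theta_0)\}$ at every level $j$. Suppose that $\tau'$ beats $\tau_j(\theta_0)$. Let $(c,c')$ be the closest pair, and let $w=(c'-c)/\|c'-c\|$, which is not random. By convexity, $w^\top\{g_0(Z_{\theta_0})-c\}\le0$. On the other hand, $w^\top(\mathbf Y-c)\ge\|c'-c\|/2>t_j$. Therefore $w^\top\varepsilon>t_j$.

If $t\ge t_0$ and $\widehat Q(\theta_0)>2t$, then $\tau_j(\theta_0)$ is beaten at some level with $t_j>t$. By Step 1,

$$\Pr\{\widehat Q(\theta_0)>2t\}\le N^q\sum_{i\ge0}\ \sup_{\|w\|=1}\Pr(w^\top\varepsilon>2^it),\qquad t\ge t_0. \tag{12}$$

Condition (2) has not been used so far. Under (2), the right-hand side is at most $2N^q\exp\{-t^2/(2\sigma^2)\}$ for $t\ge\sigma$. Thus, with probability at least $1-\alpha$,

$$\widehat Q(\widehat\theta)\le\widehat Q(\theta_0)\le C\sigma_\alpha,$$

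where $C\ge1$ depends only on $N$. By (11), $\widehat\theta$ and $\theta_0$ are then $(\sigma_\alpha,CA_3)$-close. Lemma 1(c) concludes the proof. ∎

**Proof of Theorem 3.** Let $c\le\min(\epsilon_0,1/2)$, $t>0$ and $\|\theta-\theta_0\|_{\theta_0,t}\le c$. Let $f$ be the minimizer in (3) for $v=\theta-\theta_0$, and put $\phi=\mathrm{id}+f$. By Lemma 6(b), $g=g_0\circ\phi^{-1}$ belongs to $\mathcal G(L)$. Moreover,

$$\|g(Z_\theta)-g_0(Z_{\theta_0})\|\le(1+L)\|Z_\theta-\phi(Z_{\theta_0})\|\le(1+L)ct .$$

Let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma, an event of probability at least $1-\alpha$ under $(\theta,g)$ has probability at least

$$\Phi\{\Phi^{-1}(1-\alpha)-(1+L)ct/\sigma\} \tag{13}$$

under $(\theta_0,g_0)$. There is an absolute constant $c_1\in(0,1]$ such that $\Phi^{-1}(1-\alpha)\ge c_1\{\ln(1/\alpha)\}^{1/2}$ for all $\alpha\le1/4$. Choose $c\le c_1/(1+L)$. For the value of $t$ in (a), the quantity (13) is at least $1/2$. This proves (a).

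For $t=\sigma_\alpha$, the quantity (13) is at least $\Phi(-\sqrt q)\ge\Phi(-1)^q>10^{-q}$. The first of these two inequalities is obtained by considering a sum of $q$ independent standard normal variables.

Suppose that (b) fails for some region $\mathcal R$. Replace $\mathcal R$ by the empty set whenever its volume exceeds $10^{-q}\mathrm{vol}(U)$. The modified region $\mathcal R'$ has coverage at least $1-\alpha$ over $U\times\mathcal G(L)$. By Fubini's theorem, as in Pratt [24], its mean volume under $(\theta_0,g_0)$ is at least

$$\int_U\Pr(\theta\in\mathcal R')\,d\theta>10^{-q}\,\mathrm{vol}(U).$$

This is a contradiction. For the last assertion, take $\mathcal R=\{\theta:\|\theta-\check\theta\|_{\theta_0,\sigma_\alpha}\le c/10\}$. ∎

We turn to random designs. Let $E_n$ be the event $\{(\theta_0,m_0)\in\mathcal S_n\}$. Only the diagonal terms contribute to the mean of $\widehat D(\theta_0,m_0)$, which is therefore at most $\sigma^2/n$. Since $\widehat D\ge0$, Markov's inequality gives

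$$\Pr(E_n^c)\le\alpha/(2\ln n). \tag{14}$$

The square root of $\widehat D$ is a seminorm of $(U_1,\dots,U_n)$, and it does not increase when the $U_i$ are projected on a unit vector $e$. Let $\mathbb P_n$ be the empirical law of $X_1,\dots,X_n$. On $E_n$, the triangle inequality shows that every $(\theta,m)\in\mathcal S_n$ satisfies

$$\iint\Delta(x)\Delta(x')\,\omega(x-x')\,d\mathbb P_n(x)\,d\mathbb P_n(x')\le4\delta_n,\qquad\Delta(x)=\frac{\langle m(x^\top\beta)-m_0(x^\top\beta_0),e\rangle}{1+\|x\|}. \tag{15}$$

**Lemma 7.** *Suppose that Assumption 1 holds and that $\theta_0$ is identified. Then $\sup_{(\theta,m)\in\mathcal S_n}\|\theta-\theta_0\|\to0$ in probability. Moreover, each regular point is interior to the interval of a fixed window that is certified with probability tending to one.*

**Proof of Lemma 7.** Almost surely, $\mathbb P_n$ converges weakly to the law $P_X$ of $X$. Fix such a realization. Take any $(\theta_n,m_n)\in\mathcal S_n$ along a sequence of $n$ for which $E_n$ holds. By the Arzelà–Ascoli theorem and a diagonal argument, there are a subsequence and a pair $(\theta,m)\in\Theta\times\mathcal M(L)$ such that $\theta_n\to\theta$ and, for every $e$, $\langle m_n,e\rangle\to\langle m,e\rangle$ locally uniformly, together with the first derivatives.

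The corresponding functions $\Delta_n$ in (15) are uniformly bounded, and they converge locally uniformly to the continuous function $\Delta$ attached to $(\theta,m)$. Hence

$$\iint\Delta(x)\Delta(x')\,\omega(x-x')\,dP_X(x)\,dP_X(x')=0 .$$

The Fourier transform of $\omega$ is positive. As in Lemma 1 of [21], it follows that $\Delta(X)=0$ almost surely, for every $e$. Identification gives $\theta=\theta_0$. By continuity, $m=m_0$ on the support of $Z$, so their derivatives agree at each non-isolated point $z$ of that support.

In view of (14), we have shown that, for such a point $z$ and every $e$,

$$\sup_{(\theta,m)\in\mathcal S_n}\left\{\|\theta-\theta_0\|+|\langle m-m_0,e\rangle'(z)|\right\}\to0\quad\text{in probability}.$$

If $z$ is regular, choose $e$ in the countable dense set and a rational $\kappa>0$ with $\langle m_0,e\rangle'(z)\ge3\kappa$. Choose a rational interval $J$ with $z$ in its interior and length at most $\min(1,\kappa^2/L^2)$. By (10), the window $(J,e,\kappa)$ is certified with probability tending to one. ∎

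The next lemma compares the sample and population matrices. It uses a leave-one-out argument of the kind found in [22].

**Lemma 8.** *Let $F$ be compact, and let $\mathcal I^F$ be the matrix $\mathcal I_\sigma(\theta_0)$ computed from those of $n$ independent copies of $X$ that fall in $F$. Then $\overline{\mathcal I}{}_n^F\preceq W_n(I_q+\mathcal I^F)$, for random variables $W_n\ge0$ with $\sup_n\mathrm E(W_n)<\infty$.*

**Proof of Lemma 8.** In the Hilbert space $\mathbb R^q\times H^s$, put

$$\xi_i=\sigma^{-1}\mathbf 1(X_i\in F)\big(\widetilde X_i,\,-K(\cdot-X_i^\top\beta_0)\big),\qquad S_n=I+\sum_{i\le n}\xi_i\otimes\xi_i,\qquad\Sigma=\mathrm E(S_n).$$

We have $\|\xi_i\|^2\le M$ for some constant $M$. Fix a vector $y$, and let $u_n=S_n^{-1}y$ and $\nu=\mathrm E\langle y,u_n\rangle$.

The Sherman–Morrison formula gives $|\langle\xi_{n+1},u_n\rangle|\le(1+M)|\langle\xi_{n+1},u_{n+1}\rangle|$. By exchangeability, and since $S_{n+1}\succeq S_n$,

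$$(n+1)\,\mathrm E\langle\xi_{n+1},u_{n+1}\rangle^2\le\mathrm E\langle u_{n+1},S_{n+1}u_{n+1}\rangle=\mathrm E\langle y,u_{n+1}\rangle\le\nu .$$

Consequently,

$$\mathrm E\langle u_n,\Sigma u_n\rangle=\mathrm E\|u_n\|^2+n\,\mathrm E\langle\xi_{n+1},u_n\rangle^2\le M'\nu,\qquad M'=1+(1+M)^2 .$$

The Cauchy–Schwarz inequality yields $\nu^2\le\langle y,\Sigma^{-1}y\rangle M'\nu$. This means that $\mathrm E(S_n^{-1})\preceq M'\Sigma^{-1}$.

By (3), (7) and the Schur complement formula, the upper left $q\times q$ blocks of $S_n^{-1}$ and $\Sigma^{-1}$ are $(I_q+\mathcal I^F)^{-1}$ and $(I_q+\overline{\mathcal I}{}_n^F)^{-1}$. We may therefore take $W_n=\mathrm{trace}\{(I_q+\overline{\mathcal I}{}_n^F)(I_q+\mathcal I^F)^{-1}\}$, whose mean is at most $qM'$. ∎

**Proof of Theorem 4.** (a) Condition on the first half of the sample and on all the covariates, and suppose that $E_n$ holds. In a certified window $k$, the retained observations follow Model (1) with parameter $\theta_0$ and a link in $\mathcal G(L_k)$. Their errors are independent and centered, with variance at most $\sigma^2$. By (12) and Chebyshev's inequality, $\Pr\{\widehat Q_k(\theta_0)>2t\}\le2N_k^q\sigma^2/t^2$ for $t\ge\sigma$. Taking $t=y\lambda_k/2$ and summing over $k$, we obtain

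$$\Pr\{\widehat Q^\circ(\theta_0)>y,\ E_n\}\le y^{-2},\qquad y\ge1. \tag{16}$$

With $y^2=2/\alpha$, this and (14) prove (a).

(b) Let $\|\cdot\|_{(k)}$ be the seminorm $\|\cdot\|_{\theta_0,\sigma}$ computed from the observations retained by window $k$. If $k\le n$ is certified, then (11), Lemma 1(c) and (4) give

$$\|\theta-\theta_0\|_{(k)}\le C_k\max\{\widehat Q^\circ(\theta),\widehat Q^\circ(\theta_0)\},\qquad\theta\in\Theta.$$

By (14) and (16), $\widehat Q^\circ(\theta_0)=O_{\mathbb P}(1)$. Thus, for every fixed window that is certified with probability tending to one,

$$\sup_{\theta\in\widehat{\mathcal R}}\|\theta-\theta_0\|_{(k)}=O_{\mathbb P}(1). \tag{17}$$

By Lemma 7, the interiors of finitely many such intervals $J_k$ cover the compact set $\{x^\top\beta_0:x\in F\}$. Choose smooth functions $\chi_k\ge0$, compactly supported in these interiors, whose sum is one on that set. By Lemma 7 again, with probability tending to one, window $k$ retains every observation of the second half with $X_i\in F$ and $\chi_k(X_i^\top\beta_0)>0$.

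Given $v$, let $f_k$ be the minimizer that defines $\|v\|_{(k)}$, and let $f=\sum_k\chi_kf_k$. Then $\|f\|_s\le C\sum_k\|f_k\|_s$. For $x\in F$ and $z=x^\top\beta_0$, convexity gives

$$\{\widetilde x^\top v-f(z)\}^2\le\sum_k\chi_k(z)\{\widetilde x^\top v-f_k(z)\}^2 .$$

Hence $v^\top\mathcal I^Fv\le C\sum_k\|v\|_{(k)}^2$ for all $v$, where $\mathcal I^F$ is computed from the second half. The claim follows from (17), Lemma 8 and the boundedness of $\Theta$.

(c) Let $c\le\epsilon_0$ and $v=\theta-\theta_0$. Let $f$ be the minimizer in (7), and put $\psi=(\mathrm{id}+f)^{-1}$. Keep the law of $X$, and give $Y$ the conditional law $P_{\psi(X^\top\beta)}$. By Lemma 6(b), this distribution satisfies Assumption 1, with parameter $\theta$ and link $m_0\circ\psi$. Moreover,

$$|\psi(x^\top\beta)-x^\top\beta_0|\le2\,|\widetilde x^\top v-f(x^\top\beta_0)|. \tag{18}$$

The squared Hellinger distance between the two laws of the sample is thus at most

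$$2n\,\mathrm E\,d_H^2(P_{\psi(X^\top\beta)},P_Z)\le Cn\,\mathrm E\{\widetilde X^\top v-f(Z)\}^2\le Cc^2 .$$

For small $c$, their total variation distance is at most $\eta$. ∎

It remains to treat count covariates. By Assumption 3, there is a closed cube $B\subset\mathbb R^q$, with center $y_0$ and half-side $3\epsilon\le1$, such that the points $(-y^\top\theta_0,y^\top)^\top$, $y\in B$, lie in $\Gamma$ and have norm less than one. For a compact interval $J$ of positive length, put

$$\mathcal X(R)=\{x\in\mathbb Z^p:\ \widetilde x\in RB,\ x^\top\beta_0\in J\}.$$

For large $R$, this set is contained in $\Gamma\cap\{\|x\|\le R\}$.

**Lemma 9.** *Under (8), for all large $R$, the set $\mathcal X(R)$ is nonempty, and for all $v\in\mathbb R^q$ and $f\in H^s$,*

$$R^{2qs+2}\|v\|^2\le C(\ln R)^{2bspq}\left[R^{q(2s-1)}\sum_{x\in\mathcal X(R)}\{\widetilde x^\top v-f(x^\top\beta_0)\}^2+\|f\|_s^2\right].$$

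**Proof of Lemma 9.** We begin with a classical transference argument; see [5]. Put $\ell=(\ln R)^b$. For $1\le\rho\le R$, the lattice

$$\{(\rho^qx^\top\beta_0,\ \widetilde x/\rho):x\in\mathbb Z^p\}$$

has determinant one. Its nonzero vectors have sup norm at least $c/\ell$. This follows from (8) when $0<\|\widetilde x\|_\infty\le\rho$, and it is obvious otherwise. By Minkowski's second theorem, the product of the successive minima for the sup norm is at most one, so the largest is at most $(\ell/c)^q$. Every point of $\mathbb R^p$ is therefore within sup distance $M=C\ell^q\ge1$ of the lattice.

Take $\rho=\epsilon R/M$ and $h=M\rho^{-q}$, so that $h$ is of exact order $\ell^{pq}R^{-q}$. We have shown that, for all $z\in\mathbb R$ and $y\in\mathbb R^q$, some $x\in\mathbb Z^p$ satisfies

$$|x^\top\beta_0-z|\le h,\qquad\|\widetilde x-Ry\|_\infty\le\epsilon R. \tag{19}$$

In particular, $\mathcal X(R)$ is nonempty for large $R$.

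Let $y_\pm=y_0\pm2\epsilon\,\mathrm{sign}(v)$, where the sign is taken componentwise. If (19) holds with $y=y_\pm$, then $\widetilde x\in RB$ and $\pm(\widetilde x-Ry_0)^\top v\ge\epsilon R\|v\|$.

The interval $J$ contains at least $c/h$ disjoint blocks of length $3(s+1)h$. Split one block into $s+1$ equal pieces, numbered $j=0,\dots,s$. Apply (19) at the center of piece $j$, with $y_+$ if $s-j$ is even and with $y_-$ otherwise. This yields points $x^{(j)}\in\mathcal X(R)$ whose indices $z_0<\dots<z_s$ lie inside the block and are at least $h$ apart.

Consider the divided difference weights $w_j=h^s\prod_{i\ne j}(z_j-z_i)^{-1}$. They have signs $(-1)^{s-j}$, they satisfy $(3s+3)^{-s}\le|w_j|\le1$, and they annihilate polynomials of degree less than $s$. Since $\sum_jw_j=0$,

$$\sum_jw_j\,(\widetilde x^{(j)})^\top v\ge cR\|v\| .$$

On the other hand, Taylor's formula gives

$$\Big\{\sum_jw_jf(z_j)\Big\}^2\le Ch^{2s-1}\int_{\text{block}}(f^{(s)})^2 .$$

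Therefore

$$R^2\|v\|^2\le C\sum_j\{(\widetilde x^{(j)})^\top v-f(z_j)\}^2+Ch^{2s-1}\int_{\text{block}}(f^{(s)})^2 .$$

Summing over the blocks and multiplying by $h^{1-2s}$ gives the result. ∎

**Proof of Theorem 5.** *Step 1: identification.* By Lemma 9, applied to arbitrary intervals $J$, the indices $x^\top\beta_0$ with $x\in\Gamma\cap\mathbb Z^p$ are dense in $\mathbb R$. Let $g_0=\langle m_0,e\rangle$ be as in Assumption 3. Suppose that $g(x^\top\beta)=g_0(x^\top\beta_0)$ on $\Gamma\cap\mathbb Z^p$, for a continuous function $g$ and some $\theta\ne\theta_0$ in $\Theta$.

Since $\Gamma$ is open and $\beta$ is not parallel to $\beta_0$, there is $u\in\Gamma$ with $u^\top\beta=0$ and $u^\top\beta_0\ne0$. By Dirichlet's theorem, there are integers $j_i\to\infty$ and vectors $k_i\in\mathbb Z^p$ with $k_i-j_iu\to0$. Fix $x\in\mathbb Z^p$. For large $i$, the point $x+k_i$ belongs to $\Gamma$. Moreover, $(x+k_i)^\top\beta\to x^\top\beta$, whereas $(x+k_i)^\top\beta_0$ tends to infinity with the sign of $u^\top\beta_0$.

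Thus $g(x^\top\beta)$ equals the corresponding limit of $g_0$, which does not depend on $x$. It follows that $g_0$ is constant on a dense set, a contradiction.

*Step 2: cell frequencies.* Let $\underline\pi(R)$ be the minimum of $\pi(x)$ over the integer points of $\Gamma\cap\{\|x\|\le R\}$. For a small enough constant $c_0>0$,

$$n\,\underline\pi(c_0R_n)\ge c\max\{R_n^{q(2s-1)},n^c\},\qquad\frac{R_n^{q(2s-1)/2+1}\,\delta_n}{\underline\pi(R_n^{1/2})^2}\to0. \tag{20}$$

For polynomial tails, this follows from $nR_n^{-p-a}=R_n^{q(2s-1)}$ and $q(2s-1)\ge3$. In the other two regimes, $\underline\pi(c_0R_n)\ge cn^{-1/2}$ and $\underline\pi(R_n^{1/2})\ge n^{-o(1)}$.

Apply the Chernoff bound to each of the $O(R_n^p)$ integer points of $\Gamma\cap\{\|x\|\le c_0R_n\}$. With probability tending to one, all these points have relative frequency at least $\pi(x)/2$ in both halves of the sample.

*Step 3: accuracy of the first stage.* The support of $Z$ is $\mathbb R$ and $m_0$ is not constant, so a regular point exists. By Lemma 7, some fixed window $k$ is certified with probability tending to one. Choose a compact interval $J$ of positive length and $\eta_0>0$ such that $J+[-\eta_0,\eta_0]\subset J_k$. We work on the event where $E_n$ holds, window $k$ is certified and the frequency bounds of Step 2 hold.

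Let $(\theta,m)\in\mathcal S_n$, $v=\theta-\theta_0$ and $R=\min(\eta_0/\|v\|,R_n^{1/2})$. By Lemma 7, $R$ tends to infinity in probability, uniformly over $\mathcal S_n$. Let $\bar g$ and $\bar g_0$ be members of $\mathcal G(L_k)$ that agree on $J_k$ with $\langle m,e_k\rangle$ and $\langle m_0,e_k\rangle$. Put $f=\bar g^{-1}\circ\bar g_0-\mathrm{id}$, so that $\|f\|_s\le C$ by Lemma 6(a).

For $x\in\mathcal X(R)$, both $x^\top\beta$ and $x^\top\beta_0$ lie in $J_k$. With $\Delta$ as in (15) for $e=e_k$, we get

$$|\widetilde x^\top v-f(x^\top\beta_0)|\le L_k\,|\bar g(x^\top\beta)-\bar g_0(x^\top\beta_0)|\le CR\,|\Delta(x)| .$$

Let $\varphi$ be the standard normal density on $\mathbb R^p$. For finitely supported real numbers $(\zeta_x)_{x\in\mathbb Z^p}$,

$$\sum_{x,x'}\zeta_x\zeta_{x'}\,\omega(x-x')=\int\Big|\sum_x\zeta_x\exp(ix^\top\xi)\Big|^2\varphi(\xi)\,d\xi\ge c\sum_x\zeta_x^2,$$

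by Parseval's identity on one period. Apply this to $\zeta_x=\mathbb P_n(\{x\})\Delta(x)$. By (15) and (20),

$$R^{q(2s-1)}\sum_{x\in\mathcal X(R)}\{\widetilde x^\top v-f(x^\top\beta_0)\}^2\le\frac{CR^{q(2s-1)+2}\,\delta_n}{\underline\pi(R_n^{1/2})^2}\le C .$$

Lemma 9 now gives $R\|v\|\le C(\ln R)^{bspq}R^{-qs}$. For large $R$ this excludes $R\|v\|=\eta_0$, so $R=R_n^{1/2}$. Since $qs\ge2$, we conclude that

$$R_n\sup_{(\theta,m)\in\mathcal S_n}\|\theta-\theta_0\|\to0\quad\text{in probability}.$$

*Step 4: the upper bound.* By Step 3, with probability tending to one, window $k$ retains every observation of the second half that falls in $\mathcal X(c_0R_n)$. By Step 2, each point of this set is observed at least $cR_n^{q(2s-1)}$ times. Lemma 9 and (3) give

$$\|v\|\le C\ell_n^{\,spq}\,r_n\,\|v\|_{(k)}\quad\text{for all }v .$$

Together with (17), this proves (a).

*Step 5: the lower bound.* Let $R=C_0R_n$ for a large constant $C_0$. By (8), the indices $x^\top\beta_0$ of the points $x\in\mathbb Z^p$ with $\|\widetilde x\|\le R$ are at least $2h$ apart, where $h\le1/2$ is of exact order $\ell_n^{-1}R_n^{-q}$. Take a smooth function $\chi$ with values in $[0,1]$, supported in $(-1,1)$, with $\chi(0)=1$. For $v=\theta-\theta_0$, put

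$$f(z)=\sum_{x\in\mathbb Z^p:\ \|\widetilde x\|\le R}\widetilde x^\top v\ \chi\{(z-x^\top\beta_0)/h\}.$$

This function has period one, and the terms of the sum have disjoint supports. Hence $\|f\|_\infty\le R\|v\|$ and $[f]\le CR\|v\|h^{-s}$. If $\|v\|\le c\,\ell_n^{-s}r_n$ with $c$ small, Lemma 6(b) applies to $\psi=(\mathrm{id}+f)^{-1}$. The conditional law $P_{\psi(X^\top\beta)}$ then defines a distribution that satisfies Assumption 1 with parameter $\theta$.

By periodicity, the shift $\psi(x^\top\beta)-x^\top\beta_0$ depends on $x$ only through $\widetilde x$. By (18), it vanishes if $\|\widetilde x\|\le R$, and it is at most $4\|\widetilde x\|\|v\|$ in absolute value otherwise. Summing first over the first coordinate of $x$ and using (9),

$$n\,\mathrm E\,d_H^2(P_{\psi(X^\top\beta)},P_Z)\le Cn\|v\|^2\sum_{y\in\mathbb Z^q:\ \|y\|>R}\|y\|^2\max_{x:\ \widetilde x=y}\pi(x). \tag{21}$$

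For polynomial tails, the sum is at most $CR_n^{1-a}$, and $nR_n^{1-a}=r_n^{-2}$. In the other two regimes, the sum is at most $C/n$ if $C_0$ is large. In all cases (21) is at most $Cc^2$. Part (b) follows as in the proof of Theorem 4(c). ∎

*Remark.* Take polynomial tails, the logit link, $L$ large enough and $\theta_0\in\mathbb Z^q$ interior to $\Theta$. In Step 5, use instead a fixed smooth function $\psi$ with $\psi(z+1)=\psi(z)+1$ and $\psi=0$ on $[-1/4,1/4]$. The shift is $\psi(\widetilde x^\top v)$, so (21) holds with $R=1/(4\|v\|)$, and its right-hand side is at most $Cn\|v\|^{1+a}$. At such a point, values at distance of order $n^{-1/(1+a)}$ are indistinguishable. Since $a>1$, this is a slower rate than $r_n$.
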